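\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\io}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sweep}{\mathcal{R}}
\newcommand{\NS}{\mathcal{N}_\succeq^n}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{A direct method for the non-symmetric semidefinite\\ Procrustes problem and its low-rank variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-symmetric positive semidefinite Procrustes (NSPSDP) problem asks to minimize $\|AX-B\|_F$ subject to $A+A^\top\succeq 0$. No closed-form solution is known, and the available first-order methods slow down as the condition number of $X$ grows. We give a direct method, based on one sequence of rank-one eigenvalue updates, that returns a feasible matrix whose residual is at most twice the minimum, for all $X$ and $B$. Applying it $k$ times reduces the factor to $1+2/(k+1)$. Hence, if $X$ has rank $r$, the reduced problem is solved to relative error $\varepsilon$ in $\io(\varepsilon^{-1}r^3\log^2 r)$ operations, with no dependence on the conditioning of the data or on the norm of the solution. The same approximation guarantees hold for every strictly feasible convex quadratic matrix inequality, and so for spectral-norm bounds and for stability or passivity with a given storage function. We then bound the rank of $A+A^\top$. We prove that the problem becomes NP-hard, already for rank one, and we give a direct method that meets the rank bound exactly with a residual at most $5.1$ times the minimum.
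\end{abstract}

\section{Introduction}

Let $X,B\in\R^{n\times m}$ contain $m$ measured inputs and outputs of a linear model $A$. When $A$ is known to belong to a set $\mathcal{A}$, its least-squares estimate solves the Procrustes problem $\inf_{A\in\mathcal{A}}\|AX-B\|_F$. For a passive model the natural set is $\NS:=\{A\in\R^{n\times n}: A+A^\top\succeq 0\}$, which gives the non-symmetric positive semidefinite Procrustes (NSPSDP) problem
\begin{equation}
\tag{$\mathcal{NP}$}\label{prob:NP}
\gamma:=\min_{A\in\NS}\|AX-B\|_F .
\end{equation}
It is used to estimate compliance matrices \cite{KLVPS} and to identify port-Hamiltonian systems \cite{MNU}. In the second application, the rank of $A+A^\top$ counts the independent sources of dissipation. We therefore also consider
\begin{equation}
\tag{$\mathcal{NP}_s$}\label{prob:NPs}
\gamma_s:=\min\left\{\|AX-B\|_F : A\in\NS,\ \rank(A+A^\top)\le s\right\}.
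\end{equation}

Let $r=\rank(X)$, and let $\kappa$ be the ratio of the largest to the smallest nonzero singular value of $X$. Following the treatment of the symmetric case by Gillis and Sharma \cite{GS18}, Baghel et al.\ \cite{BGS} reduced \eqref{prob:NP} to an $r\times r$ problem. Gillis and Sicilia \cite{GSi} proved that the minimum is always attained. They also found the solution of minimum norm, and showed that its symmetric part has minimum rank among the solutions.

These approaches are called semi-analytical because the $r\times r$ problem is left to a fast gradient method. Its linear convergence bound requires of the order of $\kappa$ iterations per digit, while its sublinear bound involves the norm of the solution. Both quantities can be arbitrarily large: for nearly rank-deficient $X$, solutions of norm $10^8$ to $10^9$ are reported in \cite[Section 5.2]{GSi}. Interior-point methods are less sensitive to $\kappa$, but standard implementations cost $\io(n^6)$ operations per iteration \cite[Section 2.4.4]{GS22}.

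The obvious direct method, which removes the negative eigenvalues of the symmetric part of $BX^\dagger$, does not help. For $X=\diag(1,1/\kappa)$ and $B=e_1e_2^\top$ its residual exceeds $\kappa/4$, whereas $A=0$ has residual $1$. To our knowledge, no direct method was known to come within a constant factor of $\gamma$, and no polynomial-time method within a constant factor of $\gamma_s$. Heuristics for rank-constrained Procrustes problems are discussed in \cite{FT}.

\subsection{Contributions and outline of the paper}

Our main result (Theorem~\ref{thm:main}) concerns the solution set of any strictly feasible convex quadratic matrix inequality. We construct, by a finite sequence of eigenvalue computations, a map that sends every matrix into this set without moving it farther from any point of the set. We call one evaluation of this map a \emph{sweep}. It has the following consequences.
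\begin{itemize}
\item One sweep gives $A\in\NS$ with $\|AX-B\|_F\le 2\gamma$. If the data come from a passive model, the prediction error of $A$ on $X$ never exceeds that of unconstrained least squares (Corollary~\ref{cor:NP}).
\item $\lceil 2/\varepsilon\rceil$ sweeps give $A\in\NS$ with $\|AX-B\|_F\le(1+\varepsilon)\gamma$ (Theorem~\ref{thm:eps}). Each costs $\io(r^3\log^2r)$ operations. The error is relative to the optimal residual, however small this is compared with $\|B\|_F$.
\item Problem \eqref{prob:NPs} is NP-hard (Theorem~\ref{thm:hard}), but one sweep followed by a truncation step gives a feasible $A$ with $\|AX-B\|_F\le 5.1\,\gamma_s$ (Theorem~\ref{thm:rank}).
\end{itemize}

Section~\ref{sec:overview} writes several Procrustes problems in a common form. Section~\ref{sec:direct} constructs the sweep and proves its guarantees. Section~\ref{sec:rank} treats the rank constraint. Section~\ref{sec:algo} gives the algorithm and its cost.

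We work in exact arithmetic and regard eigenvalue and singular value decompositions as direct operations. The eigenvalues of a symmetric matrix $M$ are $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$, and $M_+$ is its positive part. We write ``$M\preceq 0$ on $\V$'' if $v^\top Mv\le0$ for all $v$ in the subspace $\V$.

\section{An overview of Procrustes problems with a quadratic matrix constraint}
\label{sec:overview}

Let $Q\in\R^{p\times p}$ and $R\in\R^{q\times q}$ be symmetric, let $S\in\R^{p\times q}$, and define
\[
F(Y):=Y^\top QY+S^\top Y+Y^\top S+R,\qquad \K:=\{Y\in\R^{p\times q}:F(Y)\preceq0\}.
\]
Sets of this kind are common in data-based control \cite{WCET}. We assume throughout that $Q\succeq0$, so that $\K$ is closed and convex, and that a matrix $Y_0$ with $F(Y_0)\prec0$ is known. Given $B_1\in\R^{p\times q}$, we consider
\begin{equation}
\tag{$\mathcal{Q}$}\label{prob:Q}
\min_{Y\in\K}\|Y-B_1\|_F .
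\end{equation}

\subsection{The NSPSDP problem}

Assume $X\neq0$. Write $X=U_1\Sigma V_1^\top$, where $\Sigma=\diag(\sigma_1,\dots,\sigma_r)$ with $\sigma_1\ge\dots\ge\sigma_r>0$, and where $U=(U_1\ U_2)$ and $(V_1\ V_2)$ are orthogonal. Set $B_1:=U_1^\top BV_1$ and $Z:=U_2^\top BV_1\Sigma^{-1}$. For $Y\in\R^{r\times r}$, define
\[
L(Y):=\Sigma Y+Y^\top\Sigma,\qquad
A(Y):=U\begin{pmatrix}Y\Sigma^{-1}&-Z^\top\\ Z&0\end{pmatrix}U^\top .
\]
The next lemma restates the reduction of \cite{BGS}, with the completion found in \cite[Section 3]{GSi}.

\begin{lem}\label{lem:red}
For every $Y\in\R^{r\times r}$,
\[
A(Y)+A(Y)^\top=U_1\Sigma^{-1}L(Y)\Sigma^{-1}U_1^\top,\qquad
\|A(Y)X-B\|_F^2=\|Y-B_1\|_F^2+\|BV_2\|_F^2 .
\]
For every $A\in\R^{n\times n}$, the matrix $Y_A:=U_1^\top AU_1\Sigma$ satisfies
\[
L(Y_A)=\Sigma U_1^\top(A+A^\top)U_1\Sigma,\qquad
\|AX-B\|_F^2\ge\|Y_A-B_1\|_F^2+\|BV_2\|_F^2 .
\]
\end{lem}
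\begin{proof}
The identities involving $L$ are immediate. The other two statements follow from
\[
\|AX-B\|_F^2=\|Y_A-B_1\|_F^2+\|(U_2^\top AU_1-Z)\Sigma\|_F^2+\|BV_2\|_F^2 . \qedhere
\]
\end{proof}

Hence \eqref{prob:NP} reduces to \eqref{prob:Q} with $F=-L$, that is, with $Q=R=0$, $S=-\Sigma$ and $Y_0=I$. Likewise, \eqref{prob:NPs} reduces to minimizing $\|Y-B_1\|_F$ over the nonempty closed set
\[
\K_s:=\{Y\in\R^{r\times r}:L(Y)\succeq0,\ \rank L(Y)\le s\}.
\]
The reduction removes a nonnegative constant from the squared objective. An approximation factor for the reduced problem therefore also holds for the original one.

\subsection{Other constraints}\label{sec:other}

\paragraph{Contractions} Consider $\min\{\|EAX-B\|_F:\|A\|_2\le1\}$, for nonzero $E$ and $X$ of any compatible sizes. Let $E=U_E\Sigma_EV_E^\top$ be a compact SVD. As $A$ ranges over the contractions, so does $V_E^\top AU_1$. Thus $Y=\Sigma_EV_E^\top AU_1\Sigma$ leads to \eqref{prob:Q} with
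\[
F(Y)=Y^\top\Sigma_E^{-2}Y-\Sigma^2,\qquad B_1=U_E^\top BV_1,\qquad Y_0=0 ,
\]
and one recovers $A=V_E\Sigma_E^{-1}Y\Sigma^{-1}U_1^\top$.

\paragraph{Dissipativity} If $X$ has full row rank, the substitution $Y=AU_1\Sigma$ turns any constraint $F(A)\preceq0$ into a constraint of the same form on $Y$. This covers the Lyapunov inequalities $A^\top P+PA\preceq0$ and $A^\top PA\preceq P$ for a given $P\succ0$. With $A$ standing for the whole system matrix, it also covers the positive-real and bounded-real inequalities with a given storage function.

\section{A direct approach for the NSPSDP problem}\label{sec:direct}

We work with the general problem \eqref{prob:Q}. Let $G:=QB_1+S$, so that
\begin{equation}\label{eq:expand}
F(B_1+H)=F(B_1)+G^\top H+H^\top G+H^\top QH .
\end{equation}
For $t\ge0$, define
\[
\Phi(t):=t(I+tQ)^{-1},\qquad M(t):=F(B_1)-G^\top\Phi(t)G .
\]
The first lemma builds an orthonormal basis adapted to the family $M(t)$.

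\begin{lem}\label{lem:basis}
Let $H_0:=Y_0-B_1$ and $t_0:=1-\trace\big(H_0F(Y_0)^{-1}H_0^\top\big)$. Then $M(t_0)\prec0$. Moreover, there exist an orthonormal basis $v_1,\dots,v_q$ of $\R^q$, an integer $0\le\ell\le q$ and numbers $t_0>t_1\ge\dots\ge t_\ell>0$ such that
\begin{enumerate}
\item[(a)] $v_j^\top M(t_i)v_i=0$ whenever $1\le i\le\ell$ and $j\ge i$;
\item[(b)] $F(B_1)\preceq0$ on the span of $v_{\ell+1},\dots,v_q$.
\end{enumerate}
\end{lem}
\begin{proof}
For $t>0$ we have $\Phi(t)^{-1}=Q+t^{-1}I$, and \eqref{eq:expand} gives
\[
F(Y_0)+t^{-1}H_0^\top H_0-M(t)=(H_0+\Phi(t)G)^\top\Phi(t)^{-1}(H_0+\Phi(t)G)\succeq0 .
\]
Since $H_0^\top H_0\preceq-(t_0-1)F(Y_0)$, we get $M(t_0)\preceq F(Y_0)/t_0\prec0$.

Suppose that $v_1,\dots,v_{i-1}$ have been chosen, and let $\V_i$ be their orthogonal complement. Set
\begin{equation}\label{eq:ti}
t_i:=\min\{t\ge0: M(t)\preceq0\text{ on }\V_i\}.
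\end{equation}
By continuity the minimum exists and is smaller than $t_0$. As the subspaces $\V_i$ decrease, the numbers $t_i$ do not increase.

If $t_i=0$, put $\ell=i-1$ and complete the basis arbitrarily. Then (b) holds because $M(0)=F(B_1)$. If $t_i>0$, the compression of $M(t_i)$ to $\V_i$ is negative semidefinite. It is singular, since otherwise $t_i$ could be lowered. We take for $v_i$ a unit vector in its kernel, which gives (a).
\end{proof}

Set $t_i:=0$ for $i>\ell$. We define the \emph{sweep} of $B_1$ by
\begin{equation}\label{eq:sweep}
\sweep(B_1):=B_1-\sum_{i=1}^{\ell}t_i\,h_iv_i^\top,\qquad h_i:=(I+t_iQ)^{-1}Gv_i .
\end{equation}
When the vectors $v_i$ are not unique, any choice may be used.

\begin{thm}\label{thm:main}
For every $B_1\in\R^{p\times q}$, the matrix $\hat Y=\sweep(B_1)$ has the following properties.
\begin{enumerate}
\item It is feasible: $\hat Y\in\K$.
\item For every $Y\in\K$, we have $\|\hat Y-Y\|_F\le\|B_1-Y\|_F$.
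\item $\|\hat Y-B_1\|_F\le2\min_{Y\in\K}\|Y-B_1\|_F$.
\end{enumerate}
\end{thm}
\begin{proof}
We use the relations
\[
(\hat Y-B_1)v_i=-t_ih_i=-\Phi(t_i)Gv_i,\qquad (Q\hat Y+S)v_i=Gv_i-t_iQh_i=h_i .
\]

(1) Let $i\le\ell$ and $j\ge i$. Lemma~\ref{lem:basis}(a) says that $v_j^\top F(B_1)v_i=t_i(Gv_j)^\top h_i$. By \eqref{eq:expand},
\begin{align*}
v_j^\top F(\hat Y)v_i
&=v_j^\top F(B_1)v_i-t_i(Gv_j)^\top h_i-t_jh_j^\top Gv_i+t_it_jh_j^\top Qh_i\\
&=-t_jh_j^\top(Gv_i-t_iQh_i)=-\min(t_i,t_j)\,h_j^\top h_i .
\end{align*}
For $i,j>\ell$ we have $v_j^\top F(\hat Y)v_i=v_j^\top F(B_1)v_i$. Take $x=\sum_ix_iv_i$ and let $x'=\sum_{i>\ell}x_iv_i$. Then
\[
x^\top F(\hat Y)x
=x'^\top F(B_1)x'-\sum_{i,j}\min(t_i,t_j)\,x_ix_j\,h_i^\top h_j
=x'^\top F(B_1)x'-\int_0^\infty\Big\|\sum_{i:\,t_i>t}x_ih_i\Big\|^2dt ,
\]
where $i$ and $j$ range over $1,\dots,q$. This is nonpositive by Lemma~\ref{lem:basis}(b).

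(2) Let $Y\in\K$ and $w_i:=(Y-\hat Y)v_i$. For $i\le\ell$, we expand $F$ around $\hat Y$ and use the diagonal entries computed above:
\[
0\ge v_i^\top F(Y)v_i=-t_i\|h_i\|^2+2h_i^\top w_i+w_i^\top Qw_i\ge-t_i\|h_i\|^2+2h_i^\top w_i .
\]
Since $(Y-B_1)v_i=w_i-t_ih_i$, it follows that
\[
\|(Y-B_1)v_i\|^2=\|w_i\|^2+t_i\big(t_i\|h_i\|^2-2h_i^\top w_i\big)\ge\|w_i\|^2 .
\]
For $i>\ell$ we have $(Y-B_1)v_i=w_i$. Summing over the orthonormal basis proves (2).

(3) Apply (2) to the minimizer and use the triangle inequality.
\end{proof}

For the NSPSDP problem, $M(t)=-L(B_1)-t\Sigma^2$ and the sweep has a simple description. The unit vector $v_i$ maximizes the Rayleigh quotient $-v^\top L(B_1)v/v^\top\Sigma^2v$ over the orthogonal complement of $v_1,\dots,v_{i-1}$, and $t_i$ is the maximum. One stops when the maximum is no longer positive, and
\[
\sweep(B_1)=B_1+\Sigma\sum_{i=1}^\ell t_iv_iv_i^\top .
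\]
Orthogonality here is Euclidean. This distinguishes the $v_i$ from the eigenvectors of the pencil, which are orthogonal with respect to $\Sigma^2$.

\begin{cor}\label{cor:NP}
The matrix $\hat A:=A(\sweep(B_1))$ belongs to $\NS$ and satisfies $\|\hat AX-B\|_F\le2\gamma$. Moreover,
\[
\|(\hat A-A)X\|_F\le\|(BX^\dagger-A)X\|_F\qquad\text{for every }A\in\NS .
\]
\end{cor}
\begin{proof}
The first claim follows from Lemma~\ref{lem:red} and Theorem~\ref{thm:main}. For the second, note that $A(B_1)X=BX^\dagger X$ and
\[
\|(A(Y)-A)X\|_F^2=\|Y-Y_A\|_F^2+\|(Z-U_2^\top AU_1)\Sigma\|_F^2 .
\]
Since $Y_A\in\K$, Theorem~\ref{thm:main}(2) applies.
\end{proof}

\begin{rem}
The sweep has two classical ancestors. Successive compressions to decreasing subspaces appear in Cuculescu's maximal inequality for non-commutative martingales \cite{Cuc}. Also, when $Q=0$, each term of \eqref{eq:sweep} is a reflection in the hyperplane $\{Y:v_i^\top F(Y)v_i=0\}$, as in the relaxation method of Motzkin and Schoenberg \cite{MS}. Theorem~\ref{thm:main} shows that $q$ well-chosen reflections suffice, although $\K$ is defined by infinitely many inequalities.
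\end{rem}

\begin{rem}
The regret analysis of the online Newton step \cite{HAK} uses only properties (1) and (2) of a weighted projection. In any analysis of this kind, a sweep can replace the projection onto $\K$. By Section~\ref{sec:other}, this applies to the one-sided and two-sided weighted projections onto the spectral-norm ball that arise in Shampoo-type methods, which otherwise call for an inner iterative solver \cite{JMMM}.
\end{rem}

\subsection{Arbitrary relative accuracy}

The factor $2$ in Theorem~\ref{thm:main} is attained for $X=1$ and $B=-1$. To lower it, we combine the sweep with Halpern's anchored iteration \cite{Hal}.

\begin{thm}\label{thm:eps}
Define $Y_1=\sweep(B_1)$ and
\[
Y_{j+1}=\sweep\big((1-\theta_j)Y_j+\theta_jB_1\big),\qquad\theta_j=\frac2{j+3}.
\]
Then every $Y_j$ belongs to $\K$ and, for all $k\ge1$,
\[
\min_{1\le j\le k}\|Y_j-B_1\|_F\le\Big(1+\frac2{k+1}\Big)\min_{Y\in\K}\|Y-B_1\|_F .
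\]
\end{thm}
\begin{proof}
Feasibility is Theorem~\ref{thm:main}(1). Let $Y_\star$ solve \eqref{prob:Q}, and set
\[
d=\|Y_\star-B_1\|_F,\qquad \rho=\min_{j\le k}\|Y_j-B_1\|_F\ge d,\qquad e_j=\|Y_j-Y_\star\|_F^2 .
\]
Theorem~\ref{thm:main}(2) gives $e_1\le d^2$ and, for $j<k$,
\begin{align*}
e_{j+1}&\le\|(1-\theta_j)(Y_j-Y_\star)+\theta_j(B_1-Y_\star)\|_F^2\\
&=(1-\theta_j)e_j+\theta_jd^2-\theta_j(1-\theta_j)\|Y_j-B_1\|_F^2 .
\end{align*}
Hence $u_j:=e_j+\rho^2-d^2$ satisfies $u_1\le\rho^2$ and $u_{j+1}\le(1-\theta_j)u_j+\theta_j^2\rho^2$. Since $(j+2)(j+4)\le(j+3)^2$, induction yields $u_k\le4\rho^2/(k+3)$.

On the other hand, the triangle inequality gives $e_k\ge(\rho-d)^2$, so $u_k\ge2\rho(\rho-d)$. Therefore $\rho-d\le2\rho/(k+3)$, which is the claim.
\end{proof}

\section{Solutions with a low-rank symmetric part}\label{sec:rank}

We turn to \eqref{prob:NPs}, with $0\le s<r$; for $s\ge r$ it has the same value as \eqref{prob:NP}. Since $L(H)_{ij}=\sigma_iH_{ij}+\sigma_jH_{ji}$, the Cauchy--Schwarz inequality and its equality case show that, for every symmetric $\Delta$,
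\begin{equation}\label{eq:minH}
\min\{\|H\|_F^2:L(H)=\Delta\}=\sum_{i,j}\frac{\Delta_{ij}^2}{2(\sigma_i^2+\sigma_j^2)} .
\end{equation}

\begin{thm}\label{thm:hard}
Computing $\gamma_1$ for rational $X$ and $B$ is NP-hard, even if $X$ is diagonal and invertible.
\end{thm}
\begin{proof}
Let $E$ be the adjacency matrix of a graph on $r$ vertices. The integer $\mu:=\min_{x\in\{\pm1\}^r}x^\top Ex$ determines the maximum cut, so it is NP-hard to compute \cite{GJS}. Define
\[
\delta=\frac1{16r^3},\qquad \sigma_i=(8r^3)^{-2i},\qquad k_{ij}=\frac{2\sigma_i\sigma_j}{\sigma_i^2+\sigma_j^2}.
\]
Then $k_{ii}=1$, and $k_{ij}\le1/(32r^6)$ for $i\ne j$. Let $\Gamma_{ii}=1$ and $\Gamma_{ij}=-\delta E_{ij}/k_{ij}$ for $i\neq j$. Take $X=\Sigma$ and $B=\Sigma^{-1/2}\Gamma\Sigma^{1/2}$, which are rational and of polynomial size.

We have $L(B)=2\Sigma^{1/2}\Gamma\Sigma^{1/2}$, and $Y\in\K_1$ exactly when $L(Y)=2\Sigma^{1/2}zz^\top\Sigma^{1/2}$ for some $z\in\R^r$. By \eqref{eq:minH},
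\[
\gamma_1^2=\min_z\sum_{i,j}k_{ij}(z_iz_j-\Gamma_{ij})^2=c+\min_zf(z),
\]
where $c=\sum_{i\ne j}k_{ij}\Gamma_{ij}^2$ and
\[
f(z)=\sum_i(z_i^2-1)^2+2\delta z^\top Ez+\sum_{i\ne j}k_{ij}z_i^2z_j^2 .
\]
An optimal sign vector gives $\min f\le2\delta\mu+\delta/2$. Conversely, write $z=x+e$, where $x\in\{\pm1\}^r$ is a nearest sign vector. Then $|e_i|\le|z_i^2-1|$. Using $\|E\|_2\le r$, we find
\[
f(z)\ge\|e\|^2+2\delta\big(\mu-2r^{3/2}\|e\|-r\|e\|^2\big)
\ge2\delta\mu+\tfrac12\|e\|^2-4\delta r^{3/2}\|e\|\ge2\delta\mu-\delta/2 .
\]
So $(\gamma_1^2-c)/(2\delta)$ is within $1/4$ of $\mu$.
\end{proof}

The approximation algorithm starts with a sweep. This makes the symmetric part positive semidefinite without increasing the distance to $\K_s$, because $\K_s\subseteq\K$. The rank is then reduced at all scales of $X$ simultaneously. The next lemma uses positive semidefiniteness to bound the total cost over the scales.

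\begin{lem}\label{lem:pi}
Let $X_0$ have full column rank, and let $H$ be a matrix of the same size. If $C:=X_0^\top H+H^\top X_0\succeq0$, then
\[
\int_0^\infty\trace\,(C-tX_0^\top X_0)_+\,dt\le\pi\|H\|_F^2 .
\]
\end{lem}
\begin{proof}
Let $X_0=U_0\Sigma_0V_0^\top$ be a compact SVD. Replacing $X_0$ by $\Sigma_0$ and $H$ by $U_0^\top HV_0$ leaves the integral unchanged and does not increase $\|H\|_F$. So assume $X_0=\diag(e^{x_i})$, and let $D=X_0^2$.

We use Frenkel's formula \cite[Theorem 6]{Fre}, in the form given in \cite{HT}. For $P\succeq D\succ0$ it reads
\[
\trace\big(P(\log P-\log D)\big)-\trace(P-D)=\int_1^\infty\trace\,(P-uD)_+\,\frac{du}u .
\]
Put $P=D+\varepsilon C$ and $u=1+\varepsilon t$. The right-hand side becomes $\varepsilon^2\int_0^\infty\trace\,(C-tD)_+\,(1+\varepsilon t)^{-1}dt$. The left-hand side vanishes at $\varepsilon=0$, and its derivative in $\varepsilon$ is $\trace\big(C(\log P-\log D)\big)$. The derivative of the matrix logarithm at $D$ is given by divided differences. Comparing the terms of order $\varepsilon^2$ therefore gives
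\begin{equation}\label{eq:bkm}
\int_0^\infty\trace\,(C-tD)_+\,dt=\frac12\sum_{i,j}c_{ij}\,\frac{x_i-x_j}{\sinh(x_i-x_j)},\qquad c_{ij}:=C_{ij}^2e^{-x_i-x_j},
\end{equation}
where the fraction equals $1$ if $x_i=x_j$. By \eqref{eq:minH},
\begin{equation}\label{eq:sld}
\|H\|_F^2\ge\frac14\sum_{i,j}\frac{c_{ij}}{\cosh(x_i-x_j)} .
\end{equation}

We compare the two sums by means of positive definite functions, as in \cite{BP}. The standard Fourier transforms of $1/\cosh x$ and $x/\sinh x$ give
\[
\psi(x):=\frac{\pi}{2\cosh x}-\frac x{\sinh x}
=\frac\pi4\int_\R e^{\mathrm{i}\omega x}\left(\frac1{\cosh(\pi\omega/2)}-\frac1{\cosh^2(\pi\omega/2)}\right)d\omega .
\]
The bracket is nonnegative, so the matrix $(\psi(x_i-x_j))$ is positive semidefinite. Since $C\succeq0$, so is $(c_{ij})$, by the Schur product theorem. Hence $\sum_{i,j}c_{ij}\psi(x_i-x_j)\ge0$. With \eqref{eq:bkm} and \eqref{eq:sld}, this proves the lemma.
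\end{proof}

The second lemma merges the truncations made at different scales into one matrix. It is a subspace version of Finsler's lemma. Closely related statements for complex matrices are known from the theory of higher-rank numerical ranges \cite{LS}. We give a proof in the real case, based on the classical canonical form of a symmetric pencil \cite{LR}.

\begin{lem}\label{lem:iso}
Let $P$ and $\Pi$ be real symmetric matrices such that $\Pi$ is invertible and $\Pi^{-1}P$ is diagonalizable over $\mathbb{C}$. Suppose that $P+t\Pi$ has at least $r$ negative eigenvalues for every $t\in\R$. Then there is a real subspace of dimension $r$ on which the quadratic form $\Pi$ vanishes and $P$ is negative definite. A basis is obtained explicitly from the eigenvectors of $\Pi^{-1}P$.
\end{lem}
\begin{proof}
Distinct eigenspaces of $\Pi^{-1}P$ are orthogonal for the complex bilinear form $x^\top\Pi y$, so this form is nondegenerate on each of them. Choose a $\Pi$-orthogonal basis of each eigenspace, real for real eigenvalues and conjugate for conjugate eigenvalues. These vectors are also $P$-orthogonal. The real space thus splits into lines and planes that are mutually orthogonal for both forms. They are of three types.
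\begin{itemize}
\item Lines spanned by $x_i$, with $x_i^\top\Pi x_i=1$ and $x_i^\top Px_i=-\alpha_i$. Here $P+t\Pi$ is negative exactly when $t<\alpha_i$.
\item Lines spanned by $y_j$, with $y_j^\top\Pi y_j=-1$ and $y_j^\top Py_j=\beta_j$. Here $P+t\Pi$ is negative exactly when $t>\beta_j$.
\item Planes $\{\re(\zeta x):\zeta\in\mathbb{C}\}$, where $Px=\lambda\Pi x$ and $\lambda\notin\R$. At $\re(\zeta x)$ the forms $\Pi$ and $P$ take the values $\re\omega$ and $\re(\lambda\omega)$, where $\omega=\zeta^2x^\top\Pi x/2$ ranges over $\mathbb{C}$. So $P+t\Pi$ has exactly one negative eigenvalue on the plane for every $t$. The plane also contains a vector at which $\Pi$ is zero and $P$ is negative.
\end{itemize}
Take one such vector in each plane. If there are at least $r$ planes, we are done. Otherwise let $r'>0$ be the number of missing vectors. The hypothesis says that
\[
\#\{i:\alpha_i>t\}+\#\{j:\beta_j<t\}\ge r'\qquad\text{for all }t\in\R .
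\]
Letting $t\to\pm\infty$ shows that there are at least $r'$ lines of each type. Order them so that $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\le\beta_2\le\cdots$. For $i\le r'$, the choice $t=\alpha_i$ gives $\beta_{r'+1-i}<\alpha_i$. Hence $\Pi$ is zero and $P$ is negative at $x_i+y_{r'+1-i}$. We now have $r$ such vectors, mutually orthogonal for both forms, and we take their span.
\end{proof}

\begin{thm}\label{thm:rank}
For all $X$, $B$ and $s$, one can construct $A\in\NS$ such that
\[
\rank(A+A^\top)\le s\qquad\text{and}\qquad\|AX-B\|_F\le5.1\,\gamma_s .
\]
The construction uses one sweep, $\io(\log(r\kappa))$ symmetric eigenvalue decompositions of order $r$, and one eigenvalue decomposition of order $2r$.
\end{thm}
\begin{proof}
Let $Y_\star$ be a point of $\K_s$ nearest to $B_1$, and let $d=\|Y_\star-B_1\|_F$. The matrix $Y_\star$ is used only in the analysis. By Lemma~\ref{lem:red}, it suffices to find $Y\in\K_s$ with $\|Y-B_1\|_F\le5.1\,d$.

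\emph{Step 1: the sweep.} Set $\hat Y=\sweep(B_1)$, $C=L(\hat Y)$ and $D=\Sigma^2$. With $H_\star=\hat Y-Y_\star$, Theorem~\ref{thm:main} gives
\[
C\succeq0,\qquad\|H_\star\|_F\le d,\qquad\|\hat Y-B_1\|_F\le2d .
\]
Let $\lambda=\lambda_{s+1}(C)$. If $\lambda=0$, we return $\hat Y$. Assume $\lambda>0$. Since $C=L(Y_\star)+L(H_\star)$ and $\rank L(Y_\star)\le s$, we have $\lambda\le\|L(H_\star)\|_2\le2\sigma_1d$.

\emph{Step 2: truncation at each scale.} Define
\[
\eta_0=\frac{\lambda^2}{100\,r\sigma_1^2},\qquad \tau_j=\frac{2^j\eta_0}{\lambda},\qquad J=\lceil\log_2(100\,r\kappa^2)\rceil ,
\]
so that $\tau_J\ge\lambda/\sigma_r^2$. For $0\le j<J$, let $T_j$ be obtained from $(C-\tau_jD)_+$ by setting its $s$ largest eigenvalues to zero. Then $T_j\succeq0$ and $\lambda_{s+1}(C-\tau_jD-T_j)\le0$. Put
\[
W=\eta W_0+\sum_{j=0}^{J-1}2\tau_jT_j,\qquad W_0=\diag(1+i/r)_{i=1}^r ,
\]
where $\eta\in[\eta_0,2\eta_0]$ is chosen so that $\det(tC-t^2D-W)$ has $2r$ simple roots in $t$.

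This excludes only finitely many $\eta$, so a random choice works almost surely. Indeed, as $\eta\to\infty$, the roots divided by $\sqrt\eta$ tend to the distinct numbers $\pm\mathrm{i}\sqrt{1+i/r}/\sigma_i$. The discriminant is therefore a nonzero polynomial in $\eta$.

We claim that
\begin{equation}\label{eq:inertia}
\lambda_{s+1}(tC-t^2D-W)<0\qquad\text{for all }t>0 .
\end{equation}
The left-hand side is at most $t\lambda-t^2\sigma_r^2-\eta_0$, which is negative if $t\le\tau_0$ or $t\ge\tau_J$. Otherwise $\tau_j\le t\le2\tau_j$ for some $j<J$, and \eqref{eq:inertia} follows from
\[
tC-t^2D-W\preceq t(C-\tau_jD-T_j)-\eta_0I .
\]

\emph{Step 3: the trace of $W$.} Let $N\in\R^{r\times(r-s)}$ have orthonormal columns in the kernel of $L(Y_\star)$, and define
\[
\varphi(t)=\trace\,\big(N^\top(C-tD)N\big)_+ .
\]
By Cauchy interlacing, $\lambda_{s+i}(C-tD)\le\lambda_i(N^\top(C-tD)N)$ for $i\le r-s$. Hence $\trace T_j\le\varphi(\tau_j)$. Moreover,
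\[
N^\top CN=(\Sigma N)^\top(H_\star N)+(H_\star N)^\top(\Sigma N)\succeq0 ,
\]
so Lemma~\ref{lem:pi} gives $\int_0^\infty\varphi\le\pi d^2$.

The function $\varphi$ is convex and nonnegative. Thus $\frac23\tau_j\varphi(\tau_j)$ is at most the integral of $\varphi$ over $[\frac23\tau_j,\frac43\tau_j]$. These intervals do not overlap, and we obtain
\[
\trace W\le4r\eta_0+3\int_0^\infty\varphi(t)\,dt\le(0.16+3\pi)\,d^2\le(3.1\,d)^2 .
\]

\emph{Step 4: the correction.} On vectors $(v,h,z)\in\R^r\times\R^r\times\R^s$, consider the quadratic forms
\[
P=\|h\|^2-v^\top Wv,\qquad\Pi=v^\top Cv+2v^\top\Sigma h-\|z\|^2 .
\]
Completing the square gives
\[
P+t\Pi=\|h+t\Sigma v\|^2+v^\top(tC-t^2D-W)v-t\|z\|^2 .
\]
For $t\le0$ the middle term is negative definite, because $C\succeq0$ and $W\succ0$. For $t>0$ it has at least $r-s$ negative eigenvalues by \eqref{eq:inertia}, and the last term provides $s$ more. So $P+t\Pi$ always has at least $r$ negative eigenvalues.

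The form $\Pi$ is nondegenerate since $\Sigma$ is invertible. The matrix $\Pi^{-1}P$ is the direct sum of a zero block, acting on $z$, and of a block of order $2r$ whose eigenvalues are simple by the choice of $\eta$. Lemma~\ref{lem:iso} therefore yields an $r$-dimensional subspace on which $\Pi$ vanishes and $P$ is negative definite.

Since $P\ge0$ whenever $v=0$, this subspace has the form $\{(v,Hv,\Theta v):v\in\R^r\}$, with $H\in\R^{r\times r}$ and $\Theta\in\R^{s\times r}$. Its two properties read
\[
L(\hat Y+H)=\Theta^\top\Theta\qquad\text{and}\qquad H^\top H\prec W .
\]
Hence $Y=\hat Y+H$ belongs to $\K_s$, and $\|Y-B_1\|_F\le2d+\sqrt{\trace W}\le5.1\,d$.
\end{proof}

\section{An algorithm for the sweep}\label{sec:algo}

Solving each problem \eqref{eq:ti} from scratch would cost $\io(r^4)$ operations per sweep for \eqref{prob:NP}. The next lemma shows that consecutive problems differ by a rank-one term.

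Let $\Phi_0=\Phi(t_0)\succ0$, $M_0=-M(t_0)\succ0$ and $G_0=\Phi_0G$. If the columns of $N_i$ form a basis of $\V_i$, define
\[
\Omega_i=N_i(N_i^\top M_0N_i)^{-1}N_i^\top,\qquad K_i=G_0\Omega_iG_0^\top-\Phi_0 .
\]
These matrices do not depend on the choice of the basis.

\begin{lem}\label{lem:update}
Let $\nu$ be the largest eigenvalue of $K_i$, and let $u$ be a corresponding eigenvector. If $\nu\le0$, then $t_i=0$. Otherwise $t_i=\nu t_0/(\nu+t_0)$, one may take $v_i$ proportional to $\Omega_iG_0^\top u$, and
\[
\Omega_{i+1}=\Omega_i-\frac{\Omega_iv_iv_i^\top\Omega_i}{v_i^\top\Omega_iv_i}.
\]
\end{lem}
\begin{proof}
For $0\le t<t_0$, set $\xi=tt_0/(t_0-t)$, which increases from $0$ to $\infty$. Diagonalizing $Q$ shows that $\Phi(t)=\Phi_0-\Phi_0(\xi I+\Phi_0)^{-1}\Phi_0$. Therefore
\[
-M(t)=M_0-G_0^\top(\xi I+\Phi_0)^{-1}G_0 .
\]
Both diagonal blocks of
\[
\begin{pmatrix}N_i^\top M_0N_i&N_i^\top G_0^\top\\ G_0N_i&\xi I+\Phi_0\end{pmatrix}
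\]
are positive definite, and its two Schur complements are $-N_i^\top M(t)N_i$ and $\xi I-K_i$. Hence $M(t)\preceq0$ on $\V_i$ if and only if $\xi\ge\nu$. This gives the value of $t_i$.

Suppose $\nu>0$, and let $v=\Omega_iG_0^\top u\in\V_i$. Then $G_0v=(\nu I+\Phi_0)u\ne0$, so $v\neq0$. Also,
\[
-N_i^\top M(t_i)v=N_i^\top M_0\Omega_iG_0^\top u-N_i^\top G_0^\top u=0 ,
\]
so $v$ lies in the kernel of the compression of $M(t_i)$ to $\V_i$.

Finally, $\Omega_i=\sum_ww w^\top$, where $w$ runs over any $M_0$-orthonormal basis of $\V_i$. The vector $\Omega_iv_i\in\V_i$ is $M_0$-orthogonal to $\V_{i+1}$, and its squared $M_0$-norm is $v_i^\top\Omega_iv_i$. The formula for $\Omega_{i+1}$ follows.
\end{proof}

\begin{algorithm}[ht!]
\caption{The sweep for problem \eqref{prob:Q}}\label{alg:sweep}
\begin{description}
\item[Input:] The matrices $Q\succeq0$, $S$, $R$, $B_1$, and $Y_0$ with $F(Y_0)\prec0$.
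\item[Output:] The matrix $\hat Y=\sweep(B_1)$ of Theorem~\ref{thm:main}.
\end{description}
\begin{algorithmic}[1]
\State Compute $t_0$ as in Lemma~\ref{lem:basis}, then $G$, $\Phi_0$, $M_0$ and $G_0$.
\State Set $\hat Y=B_1$, $\Omega=M_0^{-1}$ and $K=G_0\Omega G_0^\top-\Phi_0$, and diagonalize $K$.
\While{$\nu:=\lambda_1(K)>0$}
\State Take an eigenvector $u$ for $\nu$. Set $t=\nu t_0/(\nu+t_0)$ and $v=\Omega G_0^\top u/\|\Omega G_0^\top u\|$.
\State $\hat Y\gets\hat Y-t(I+tQ)^{-1}Gvv^\top$.
\State Set $w=\Omega v/\sqrt{v^\top\Omega v}$ and $\Omega\gets\Omega-ww^\top$.
\State Update the eigenvalue decomposition for $K\gets K-(G_0w)(G_0w)^\top$.
\EndWhile
\end{algorithmic}
\end{algorithm}

To solve \eqref{prob:NP}, one computes the SVD of $X$, runs the iteration of Theorem~\ref{thm:eps} with Algorithm~\ref{alg:sweep}, and returns $A=A(Y_j)$ for the best iterate $Y_j$. The post-processing of \cite[Section 3.1]{GSi} can then be applied to the data $(X,AX)$. It gives the matrix of minimum norm in $\NS$ with the same product $AX$, and leaves the rank of the symmetric part unchanged. The same applies to the output of Theorem~\ref{thm:rank}.

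\subsection{Computational complexity}

The loop of Algorithm~\ref{alg:sweep} is executed at most $q$ times. Once $Q$ has been diagonalized, everything except Step 7 costs $\io((p+q)^3)$ operations in total.

Step 7 is a symmetric rank-one eigenvalue update \cite{BNS}. It requires the roots of one secular equation, counted as usual as $\io(p^2)$ operations. It also requires the product of the current eigenvector matrix with a diagonally scaled Cauchy matrix. This product takes $\io(p^2\log^2p)$ operations \cite{Ger}; see \cite{GE} for a stable version of the update.

A sweep therefore costs $\io((p+q)^3+qp^2\log^2p)$ operations. For \eqref{prob:NP} we have $p=q=r$. A feasible matrix with residual at most $(1+\varepsilon)\gamma$, for $0<\varepsilon\le1$, is thus obtained in
\[
\io\big(mn\min(m,n)+n^2r+\varepsilon^{-1}r^3\log^2r\big)
\]
operations, where the first two terms account for the reduction and for forming $A$. The truncation in Theorem~\ref{thm:rank} adds $\io(r^3\log(r\kappa))$ operations to a single sweep.

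\section{Conclusion}

The reduced NSPSDP problem, which semi-analytical approaches leave to an iterative solver, can be solved within a factor $2$ by a direct method (Theorem~\ref{thm:main}). Any prescribed relative accuracy is reached at a cost that does not depend on the conditioning of $X$ (Theorem~\ref{thm:eps}). Both results hold for all strictly feasible convex quadratic matrix inequalities. Bounding the rank of the symmetric part makes the NSPSDP problem NP-hard, but a constant factor can still be guaranteed (Theorems~\ref{thm:hard} and~\ref{thm:rank}).

We have not analyzed rounding errors or tested an implementation. For well-conditioned $X$ and very small $\varepsilon$, the linear rate of the fast gradient method remains the better bound. We do not know whether the symmetric semidefinite Procrustes problem has an analogous direct method, or whether \eqref{prob:NPs} can be approximated within $1+\varepsilon$ in polynomial time.

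\begin{thebibliography}{99}
\bibitem{BGS} M.K. Baghel, N. Gillis, P. Sharma, On the non-symmetric semidefinite Procrustes problem, Linear Algebra Appl. 648 (2022), 133--159.
\bibitem{BP} R. Bhatia, K.R. Parthasarathy, Positive definite functions and operator inequalities, Bull. London Math. Soc. 32 (2000), 214--228.
\bibitem{BNS} J.R. Bunch, C.P. Nielsen, D.C. Sorensen, Rank-one modification of the symmetric eigenproblem, Numer. Math. 31 (1978), 31--48.
\bibitem{Cuc} I. Cuculescu, Martingales on von Neumann algebras, J. Multivariate Anal. 1 (1971), 17--27.
\bibitem{Fre} P.E. Frenkel, Integral formula for quantum relative entropy implies data processing inequality, Quantum 7 (2023), 1102.
\bibitem{FT} T. Fulov\'a, M. Trnovsk\'a, Solving constrained Procrustes problems: a conic optimization approach, arXiv:2304.14961 (2023).
\bibitem{GJS} M.R. Garey, D.S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, Theoret. Comput. Sci. 1 (1976), 237--267.
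\bibitem{Ger} A. Gerasoulis, A fast algorithm for the multiplication of generalized Hilbert matrices with vectors, Math. Comp. 50 (1988), 179--188.
\bibitem{GS18} N. Gillis, P. Sharma, A semi-analytical approach for the positive semidefinite Procrustes problem, Linear Algebra Appl. 540 (2018), 112--137.
\bibitem{GS22} N. Gillis, P. Sharma, Solving matrix nearness problems via Hamiltonian systems, matrix factorization, and optimization, arXiv:2202.02618 (2022).
\bibitem{GSi} N. Gillis, S. Sicilia, Minimum-norm solutions of the non-symmetric semidefinite Procrustes problem, arXiv:2406.02203 (2024).
\bibitem{GE} M. Gu, S.C. Eisenstat, A stable and efficient algorithm for the rank-one modification of the symmetric eigenproblem, SIAM J. Matrix Anal. Appl. 15 (1994), 1266--1276.
\bibitem{Hal} B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957--961.
\bibitem{HAK} E. Hazan, A. Agarwal, S. Kale, Logarithmic regret algorithms for online convex optimization, Mach. Learn. 69 (2007), 169--192.
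\bibitem{HT} C. Hirche, M. Tomamichel, Quantum R\'enyi and $f$-divergences from integral representations, Comm. Math. Phys. 405 (2024), 208.
\bibitem{JMMM} R. Jiang, Z. Mhammedi, M. Mohri, A. Mokhtari, Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization, arXiv:2602.08232 (2026).
\bibitem{KLVPS} N. Krislock, J. Lang, J. Varah, D.K. Pai, H.-P. Seidel, Local compliance estimation via positive semidefinite constrained least squares, IEEE Trans. Robot. 20 (2004), 1007--1011.
\bibitem{LR} P. Lancaster, L. Rodman, Canonical forms for Hermitian matrix pairs under strict equivalence and congruence, SIAM Rev. 47 (2005), 407--443.
\bibitem{LS} C.-K. Li, N.-S. Sze, Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations, Proc. Amer. Math. Soc. 136 (2008), 3013--3023.
\bibitem{MNU} R. Morandin, J. Nicodemus, B. Unger, Port-Hamiltonian dynamic mode decomposition, SIAM J. Sci. Comput. 45 (2023), A1690--A1710.
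\bibitem{MS} T.S. Motzkin, I.J. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954), 393--404.
\bibitem{WCET} H.J. van Waarde, M.K. Camlibel, J. Eising, H.L. Trentelman, Quadratic matrix inequalities with applications to data-based control, SIAM J. Control Optim. 61 (2023), 2251--2281.
\end{thebibliography}

\end{document}
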